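# The Oracle Complexity of Self-Concordant Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many evaluations of values, gradients and Hessians it takes to move from a given point to an approximate Pareto optimum that is no worse in any of $m$ objectives. The objectives are standard self-concordant, the sum of their Hessians is positive definite, and the initial level set is compact. Let $D$ be the largest decrease of a single objective on this set, and $\Delta$ the largest decrease of their sum. We give an affine invariant Newton method that never increases any objective, converges R-quadratically to a Pareto optimum, and reaches accuracy $\varepsilon\le 1/2$ within $15\sqrt{\Delta(D+2)}+\lceil\log_2\log_2(1/\varepsilon)\rceil$ iterations.

The first term is optimal up to an absolute constant among all randomized methods whenever $C\le D\le\Delta\le e^{D/C}$, where $C$ is an absolute constant. For this lower bound the dimension is unrestricted, and the oracle gives no derivatives outside the domain. In the same model and at fixed accuracy, $m\ge2$ objectives cost $\Theta(\sqrt m\,D)$ evaluations when $D\ge C\sqrt m$. If $m$ is unrestricted, exponentially many evaluations in $D$ are needed, although linearly many suffice for one objective.

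**Keywords:** Multicriteria optimization, Pareto points, Newton's method, self-concordance, oracle complexity.

## 1 Introduction

A descent method for multicriteria optimization starts from a given point and looks for a Pareto optimum that is at least as good in every criterion. Fliege, Graña Drummond and Svaiter [6] introduced a Newton method for this task, which minimizes the maximum of the quadratic models of the objectives. For strongly convex objectives with Lipschitz Hessians they proved local quadratic convergence. They concluded that, as far as their theory goes, the method behaves like its scalar counterpart.

The method has since been extended to general ordering cones [9] and to nonconvex problems [8], and its convergence radius has been estimated by majorizing functions [14]. Global rates are known for steepest descent [7] and, recently, for a regularized Newton method [16]. These rates involve smoothness constants measured in a fixed Euclidean norm.

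For one objective, the global theory of Newton's method is affine invariant. Nesterov and Nemirovskii [12] showed that a self-concordant function with initial gap $D$ is minimized in $O(D+\log\log(1/\varepsilon))$ damped Newton steps, whatever its dimension and conditioning. Dvurechensky and Nesterov [5] analyzed a path-following scheme whose bound is the square root of the gap times the square root of a logarithmic term. Lower bounds for second-order methods under Lipschitz assumptions are given in [2]. The scalar results cannot simply be applied to a weighted sum of the objectives, since its minimizer need not improve on the starting point in every criterion.

In this paper we determine how the global cost depends on the objectives. The local estimates of [6] do not involve their number $m$, and a Newton step treats all of them at once. One might therefore hope that $m$ objectives, each with gap at most $D$, can be handled about as fast as one. We show that this is false for every method.

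Let $\Delta$ be the largest decrease of the sum of the objectives on the initial level set, so that $D\le\Delta\le mD$. Assume that the objectives are standard self-concordant, that the sum of their Hessians is positive definite, and that this level set is compact. Then a Newton method with a modified direction search program needs
$$O\big(\sqrt{\Delta(D+1)}+\log\log(1/\varepsilon)\big)$$
iterations. Conversely, for $C\le D\le\Delta\le e^{D/C}$, every randomized method needs $\Omega(\sqrt{\Delta D})$ evaluations at constant accuracy. In this range the complexity is therefore the geometric mean of the total gap and the largest individual gap. The lower bound is proved in high dimension, for an oracle that returns derivatives of all objectives inside their common domain and none outside it.

In particular, there are problems with $D=O(\log m)$ that require $\Omega(m^{1/9})$ evaluations. If the dependence on $m$ is to be only logarithmic, an exponential dependence on $D$ is necessary. We show that it is also sufficient.

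Our algorithm uses the homotopy and the Cauchy–Schwarz count of [5]. Its subproblem is a quadratically constrained step, as in [1], for the efficiency test of Benson [3]. The lower bounds follow the principle of chain functions that reveal one hidden direction per query [10, 2], randomized as in [15, 4]. The main difficulty is to build long chains in which every single objective has a small gap.

Section 2 fixes the assumptions and the oracle model. Section 3 introduces the direction search program and the algorithm, and Section 4 collects technical results. The upper bounds are proved in Section 5 and the lower bounds in Section 6.

## 2 Notation

Let $U\subset\mathbb R^n$ be open and convex, let $F=(F_1,\dots,F_m):U\to\mathbb R^m$, and let $x_0\in U$. Inequalities between vectors are componentwise, $|\cdot|$ is the Euclidean norm, and $p^+=\max\{p,0\}$. The letter $C$ denotes positive absolute constants, which may change from line to line. Put
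$$S(x)=\{y\in U: F(y)\le F(x)\},\qquad \Phi=F_1+\dots+F_m .$$
A point $x$ is *efficient*, or *Pareto optimal*, if $F$ is constant on $S(x)$.

For a convex function $f\in C^3(U)$, write $\|h\|_{f,x}=(h^T\nabla^2f(x)h)^{1/2}$. When the Hessian is nonsingular, $\|\cdot\|^*_{f,x}$ is the dual norm. The function is *(standard) self-concordant* if
$$|\nabla^3f(x)[h,h,h]|\le 2\|h\|_{f,x}^3\qquad(x\in U,\ h\in\mathbb R^n).$$
This class contains the convex quadratics. It is closed under sums, affine substitutions and multiplication by factors at least $1$. We assume throughout:

- **(A1)** every $F_j$ is self-concordant;
- **(A2)** $\nabla^2\Phi$ is positive definite on $U$;
- **(A3)** $S(x_0)$ is compact.

Individual Hessians may be singular, and linear objectives are allowed. A $C^3$ objective with $\nabla^2F_j\succeq aI$ and $L$-Lipschitz Hessian, as in [6], satisfies (A1) after multiplication by $L^2/(4a^3)$.

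For $x\in S(x_0)$, define the *total*, *individual* and *weak gaps*
$$\Delta(x)=\max_{y\in S(x)}\sum_j\big(F_j(x)-F_j(y)\big),$$
$$D(x)=\max_{y\in S(x)}\max_j\big(F_j(x)-F_j(y)\big),\qquad W(x)=\max_{y\in S(x)}\min_j\big(F_j(x)-F_j(y)\big).$$
The first is Benson's measure [3], and it vanishes exactly at efficient points. The last is the merit function of [13], and it vanishes exactly at weakly efficient points. We have $mW(x)\le\Delta(x)$ and $D(x)\le\Delta(x)\le mD(x)$. Moreover,
$$D(y)\le D(x),\qquad \Delta(y)\le\Delta(x)-\big(\Phi(x)-\Phi(y)\big)\qquad(y\in S(x)).\tag{1}$$
We abbreviate $\Delta=\Delta(x_0)$ and $D=D(x_0)$. An *$\varepsilon$-solution* is a point $x\in S(x_0)$ with $\Delta(x)\le\varepsilon$.

A method learns about $F$ by *queries*. A query at $x\in\mathbb R^n$ returns either the message $x\notin U$, or the values, gradients and Hessians of all the $F_j$ at $x$. Computation between queries is not counted. Our lower bounds remain valid if a query at $x\in U$ returns the germ of $F$ at $x$, and hence all its existing derivatives.

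We use the following standard estimates [12, Chapter 2], [11, Section 4.1]. They only involve the segment between the two points. Let $f$ be self-concordant, let $x,x+h\in U$, and put $r=\|h\|_{f,x}$ and $\omega(r)=r-\ln(1+r)$. Then
$$u\mapsto f(x+uh)-\omega(ur)\ \text{ is convex on }[0,1],\tag{2}$$
$$f(x+h)\ge f(x)+\nabla f(x)^Th+\omega(r),\qquad \omega(r)\ge \frac{r^2}{2(1+r)},\tag{3}$$
$$f(x+h)\le f(x)+\nabla f(x)^Th+\frac{r^2}{2(1-r)}\qquad\text{if }r<1.\tag{4}$$
If the Hessian is nonsingular and $r<1$, then also
$$\|\nabla f(x+h)-\nabla f(x)-\nabla^2f(x)h\|^*_{f,x}\le\frac{r^2}{1-r},\qquad \|v\|^*_{f,x+h}\le\frac{\|v\|^*_{f,x}}{1-r}.\tag{5}$$
Finally, (3) implies
$$f(x)-\inf_U f\le\big(\|\nabla f(x)\|^*_{f,x}\big)^2\qquad\text{if }\|\nabla f(x)\|^*_{f,x}\le\tfrac12.\tag{6}$$

## 3 The Newton Method

Let $g=\nabla\Phi(x_0)$. At $x\in U$, denote the quadratic models of the objectives by
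$$q_j(s)=\nabla F_j(x)^Ts+\tfrac12s^T\nabla^2F_j(x)s .$$
For $t\in[0,1]$, our direction search program is
$$\begin{cases}\min & \sum_{j}q_j(s)-t\,g^Ts\\ \text{s.t.} & q_j(s)\le0\quad(1\le j\le m).\end{cases}\tag{7}$$
Like the program of [6], it is a convex problem with quadratic constraints. The point $s=0$ is feasible, and the objective is strongly convex by (A2). Hence (7) has a unique solution $s(x,t)$, with optimal value $\theta(x,t)\le0$. We call
$$\eta(x,t)=\sqrt{-2\theta(x,t)}$$
the *decrement*.

For weights $\lambda_j\ge1$, put
$$f_\lambda(y)=\sum_j\lambda_jF_j(y)-t\,g^Ty,\qquad \eta_\lambda(x,t)=\|\nabla f_\lambda(x)\|^*_{f_\lambda,x}.$$
Since no weight is smaller than $1$, every $f_\lambda$ is self-concordant. This is the reason for preferring (7) to the min-max program, whose multipliers range over the unit simplex.

**Lemma 1.** *Let $x\in S(x_0)$.*

1. *$\eta(x,t)=\inf\{\eta_\lambda(x,t):\lambda_1,\dots,\lambda_m\ge1\}$.*
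2. *The function $\theta(x,\cdot)$ is concave and continuous, and $\eta(x_0,1)=0$.*
3. *If $\eta(x,0)<1/2$, then $\Delta(x)\le\eta(x,0)^2$.*

*Proof.* With multipliers $\lambda_j-1\ge0$, the Lagrangian of (7) is $\sum_j\lambda_jq_j(s)-tg^Ts$. Its minimum over $s$ is $-\eta_\lambda^2/2$. The objective of (7) has compact level sets, so the optimal value is a lower semicontinuous convex function of the right-hand sides. Thus there is no duality gap, which proves item 1.

The function $\theta(x,\cdot)$ is an infimum of affine functions and is finite on all of $\mathbb R$, so it is concave and continuous. For $x=x_0$ and $t=1$, the objective of (7) is $\frac12\|s\|^2_{\Phi,x_0}$. This proves item 2.

For $t=0$ and $y\in S(x)$, we have $\Phi(x)-\Phi(y)\le f_\lambda(x)-f_\lambda(y)$. Item 3 now follows from (6) and item 1. $\square$

**Lemma 2.** *Let $x\in S(x_0)$, $s=s(x,t)$, $\eta=\eta(x,t)$ and $\rho=\max_j\|s\|_{F_j,x}$.*

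1. *If $0\le\alpha\le1/(1+\rho)$, then $x+\alpha s\in S(x)$ and $F_j(x+\alpha s)\le F_j(x)+\alpha q_j(s)$ for all $j$.*
2. *We have $\rho\le\|s\|_{\Phi,x}\le\eta$, and $x_+=x+s/(1+\eta)$ satisfies $\eta(x_+,t)\le2\eta^2$.*

*Proof.* Let $r=\|s\|_{F_j,x}$. Then $\alpha\le1-\alpha r$. As long as $x+\alpha s\in U$, inequality (4) gives
$$F_j(x+\alpha s)-F_j(x)\le\alpha\nabla F_j(x)^Ts+\frac{\alpha^2r^2}{2(1-\alpha r)}\le\alpha q_j(s)\le0 .$$
The segment therefore stays in the compact set $S(x_0)\subset U$ and cannot reach the boundary of $U$. This proves item 1.

For item 2, fix $\lambda$, write $f=f_\lambda$, and use the norms of $f$ at $x$. Let $v=\nabla f(x)+\nabla^2f(x)s$. Since $\lambda_j\ge1$ and $q_j(s)\le0$,
$$(\|v\|^*)^2=\eta_\lambda^2+2\Big(\sum_j\lambda_jq_j(s)-tg^Ts\Big)\le\eta_\lambda^2-\eta^2 .$$
Also $\|s\|_{\Phi,x}\le\|s\|\le\eta_\lambda+\|v\|^*$. Along a sequence of weights with $\eta_\lambda\to\eta$, we thus have $\|v\|^*\to0$ and $\limsup\|s\|\le\eta$. This gives the first assertion.

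Put $\alpha=1/(1+\eta)$ and $r=\alpha\|s\|$, so that $r<1$ far enough along the sequence. By Lemma 1 and (5),
$$\eta(x_+,t)\le\eta_\lambda(x_+,t)\le\frac1{1-r}\Big(\|v\|^*+(1-\alpha)\|s\|+\frac{r^2}{1-r}\Big).$$
The upper limit of the right-hand side is at most
$$(1+\eta)\Big(\frac{\eta^2}{1+\eta}+\frac{\eta^2}{1+\eta}\Big)=2\eta^2.\qquad\square$$

For $m=1$, the last estimate is the damped Newton inequality of [5, Theorem 2]. The algorithm lowers $t$ from $1$ to $0$ as fast as the decrement permits.

**Path-Following Newton Algorithm for Multicriteria**

1. (*Initialization*) Choose $\varepsilon\ge0$. Set $t_0=1$ and $k=0$.
2. (*Main loop*)
   - (a) Query $x_k$. Let $t_{k+1}$ be the smallest $t\in[0,t_k]$ with $\eta(x_k,t)\le1/4$.
   - (b) Put $s_k=s(x_k,t_{k+1})$ and $\eta_k=\eta(x_k,t_{k+1})$. If $t_{k+1}=0$ and $\eta_k^2\le\varepsilon$, stop.
   - (c) (*Update*) Set $x_{k+1}=x_k+s_k/(1+\eta_k)$, increase $k$ by one, and return to (a).

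By Lemmas 1 and 2 and induction,
$$\eta(x_k,t_k)\le\tfrac18,\qquad F(x_{k+1})\le F(x_k).\tag{8}$$
Hence the admissible values of $t$ in (a) form a nonempty closed interval, and the algorithm is well defined. Step (a) is a one-dimensional search that needs no further query. The algorithm is affine invariant and uses neither $D$ nor $\Delta$.

## 4 Auxiliary Technical Results

The first lemma shows that the individual gap controls the size of the level set in each local norm.

**Lemma 3.** *Let $x\in S(x_0)$ and $y\in S(x)$. For a given $j$, put $r=\|y-x\|_{F_j,x}$ and $\gamma=F_j(x)-F_j(\frac{x+y}2)$. Then*
$$1+r\le4e^{2D},\qquad \nabla F_j(x)^T(x-y)\le20e^{2D}\gamma .$$

*Proof.* Let $\varphi(u)=F_j(x+u(y-x))-F_j(x)$. Then $\varphi\le0$ on $[0,1]$, and $0\le\gamma\le D$ by (1). By (2),
$$2\gamma\ge\varphi(0)+\varphi(1)-2\varphi(\tfrac12)\ge\omega(r)-2\omega(\tfrac r2)=\ln\Big(1+\frac{r^2}{4(1+r)}\Big).$$
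Consequently,
$$r-1\le\frac{r^2}{1+r}\le4(e^{2\gamma}-1)\le8\gamma e^{2D},$$
which includes the first claim.

Now take $u=1/(2(1+r))\le1/2$. Convexity and $\varphi\le0$ give $\varphi(\frac12)\le\frac12\varphi(u)$, that is, $\varphi(u)\ge-2\gamma$. By (4), $\varphi(u)\le u\varphi'(0)+u^2r^2$. Therefore
$$-\varphi'(0)\le4\gamma(1+r)+\frac{r^2}{2(1+r)}\le20e^{2D}\gamma.\qquad\square$$

The rest of this section prepares the lower bounds. Define
$$a(p)=\begin{cases}1,&|p|\le1,\\ |p|+|p|^{-1}-1,&|p|\ge1,\end{cases}\qquad b(d)=\begin{cases}1,&|d|\le1,\\ 1-\frac14(|d|-1)^2,&1\le|d|<3.\end{cases}$$
Both functions are $C^1$, with derivatives bounded by $1$ in modulus. Moreover,
$$\tfrac13(1+|p|)\le a(p)\le1+|p|,\qquad 0<b(d)\le\min\{1,3-|d|\}.\tag{9}$$
For $L\in[1,\infty]$, let $\psi_L$ on $\mathbb R$ and $\chi$ on $(-3,3)$ be the functions that vanish at $0$ together with their first derivatives and satisfy
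$$\psi_L''=\frac1{a^2\,(1+(a-1)/L)},\qquad\chi''=\frac1{b^2}.$$
They are nonnegative and $C^3$, and both equal $p^2/2$ for $|p|\le1$. Put $c_L=\int_0^\infty\psi_L''$.

**Lemma 4.** *For $L\in[1,\infty]$ and $p\in\mathbb R$:*

1. *$\chi$ and $\psi_\infty$ are self-concordant, $\chi''\ge1$, and $\chi(d)\to\infty$ as $|d|\to3$. Also $|\psi_L'''|\le3\psi_L''/a$.*
2. *$\psi_L'(p)<c_L\le9$, and $c_\infty-\psi_\infty'(p)\ge1/(1+p^+)$.*
3. *$c_Lp-\psi_L(p)\le\min\{9\ln(1+p^+),\,14L\}$.*

*Proof.* We have $\chi'''=-2b'/b^3$ and
$$(\ln\psi_L'')'=-\frac{2a'}{a}-\frac{a'}{L+a-1}.$$
Together with (9), this gives item 1. Item 2 follows from (9) and the identity $c_L-\psi_L'(p)=\int_p^\infty\psi_L''$.

Item 3 is trivial for $p\le0$. For $p>0$, its left-hand side equals $\int_0^\infty\min\{p,u\}\,\psi_L''(u)\,du$. Insert the two bounds $\psi_L''(u)\le9(1+u)^{-2}$ and $\psi_L''(u)\le L/a(u)^3\le27L(1+u)^{-3}$. The resulting integrals are $9\ln(1+p)$ and at most $27L/2$. $\square$

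Let $y$ be a vector with two distinguished coordinates $v$ and $v'$, and let $y^\circ$ collect its remaining coordinates. We define the *link*
$$\Gamma_L(y)=\psi_L(p)+\chi(d)+\tfrac14|y^\circ|^2,\qquad p=\frac{v+v'}2,\quad d=\frac{v-v'}2 .$$
Its domain is given by $|v-v'|<6$. Its essential property is
$$\Gamma_L(y)=\tfrac14|y|^2\qquad\text{whenever }|v|,|v'|<1.\tag{10}$$
Thus a link forces two coordinates to stay close, but does not disclose which two they are until one of them is large.

## 5 Global Convergence and Complexity

**Theorem 5.** *Assume (A1)–(A3), and consider the algorithm of Section 3.*

1. *There is a first index $K$ with $t_{K+1}=0$, and $K\le15\sqrt{\Delta(D+2)}$.*
2. *If $0<\varepsilon\le1/2$, the algorithm stops at an $\varepsilon$-solution after at most $K+\lceil\log_2\log_2(1/\varepsilon)\rceil$ iterations.*
3. *If $\varepsilon=0$, it stops at an efficient point or converges R-quadratically to one.*

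*Proof.* Suppose that $t_{k+1}>0$ for $k=0,\dots,K-1$, and consider one such $k$. By continuity, $\eta_k=1/4$. By (8), $\delta_k=t_k-t_{k+1}>0$. With the models taken at $x_k$, put
$$A=-\sum_jq_j(s_k),\qquad B=-g^Ts_k .$$
The step $s_k$ is optimal in (7) for $t_{k+1}$ and feasible for $t_k$. Hence
$$-A+t_{k+1}B=-\tfrac1{32},\qquad-A+t_kB\ge\theta(x_k,t_k)\ge-\tfrac1{128}.$$
It follows that
$$B\ge\frac3{128\,\delta_k},\qquad A=t_{k+1}B+\frac1{32}\ge\frac{3\,t_k}{128\,\delta_k}.$$
The step length is $4/5$, so Lemma 2 yields
$$\Phi(x_k)-\Phi(x_{k+1})\ge\frac3{160}\frac{t_k}{\delta_k},\qquad g^T(x_k-x_{k+1})\ge\frac3{160}\frac1{\delta_k}.\tag{11}$$

Let $E=20e^{2D}$. Apply Lemma 3 with $x=x_0$ and $y=x_K$, and sum over $j$. The midpoint of these two points lies in $S(x_0)$, so $g^T(x_0-x_K)\le E\Delta$. Summing (11) over $k$, we obtain
$$\sum_{k<K}\frac{t_k+1/E}{\delta_k}\le\frac{320}3\,\Delta .$$
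On the other hand,
$$\sum_{k<K}\frac{\delta_k}{t_k+1/E}\le\int_0^1\frac{dt}{t+1/E}=\ln(1+E)\le2(D+2).$$
The Cauchy–Schwarz inequality gives $K^2\le\frac{640}3\Delta(D+2)$, which proves item 1.

For $k\ge K$ we have $t_{k+1}=0$. Since $\eta_K\le1/4$, Lemma 2 gives $2\eta_{K+i}\le2^{-2^i}$. Item 2 now follows from item 3 of Lemma 1.

The Hessian of $\Phi$ is uniformly positive definite on $S(x_0)$, and $\|x_{k+1}-x_k\|_{\Phi,x_k}\le\eta_k$. Hence an infinite sequence $\{x_k\}$ converges R-quadratically to some $\bar x\in S(x_0)$. As $\bar x\in S(x_k)$, we have $\Delta(\bar x)\le\Delta(x_k)\to0$ by (1). So $\bar x$ is efficient. If the algorithm stops, then $\Delta(x_k)\le\eta_k^2=0$. $\square$

For $m=1$ we have $\Delta=D$, and the bound has the classical order of [12]. In general $\Delta\le mD$, so the first phase takes $O(\sqrt m\,(D+1))$ iterations.

The dependence on $m$ can be traded for an exponential dependence on $D$. To do so, keep $t=0$ and damp the step by the largest individual norm.

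**Proposition 6.** *Assume (A1)–(A3). Let $x\in S(x_0)$, $s=s(x,0)$, $\rho=\max_j\|s\|_{F_j,x}$ and $x_+=x+s/(1+\rho)$. Then $x_+\in S(x)$ and*
$$\Delta(x_+)\le\Big(1-\frac{e^{-2D}}{8(1+8D)}\Big)\Delta(x).$$
*Hence, for $0<\varepsilon<mD$, at most $\lceil 8(1+8D)e^{2D}\ln(mD/\varepsilon)\rceil$ such steps from $x_0$ give an $\varepsilon$-solution.*

*Proof.* Let $y$ attain $\Delta(x)$. Put $h=y-x$, $r_j=\|h\|_{F_j,x}$ and $\mu=e^{-2D}/4$. By Lemma 3, $\mu\le1/(1+r_j)$. So (3) gives
$$q_j(\mu h)\le\mu\big(F_j(y)-F_j(x)\big)-\frac{\mu r_j^2}{2(1+r_j)}+\frac{\mu^2r_j^2}2\le\mu\big(F_j(y)-F_j(x)\big)\le0 .$$
Thus $\mu h$ is feasible in (7), and $\theta(x,0)\le-\mu\Delta(x)$.

Next we bound $\rho$. Suppose that $\rho\ge1$. Let $j$ attain it, and let $\alpha=1/(1+\rho)\le1/2$. By Lemma 2, $x+\frac\alpha2s\in S(x)$. Since $\nabla F_j(x)^Ts\le-\rho^2/2$, inequality (4) gives
$$-D\le F_j(x+\tfrac\alpha2s)-F_j(x)\le-\frac{\alpha\rho^2}4+\frac{\alpha^2\rho^2}4\le-\frac\rho{16}.$$
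In all cases, therefore, $1+\rho\le2+16D$. Lemma 2 now shows that $\Phi(x)-\Phi(x_+)\ge\mu\Delta(x)/(2+16D)$, and (1) completes the proof. $\square$

## 6 Lower Bounds

We now show that the first term in Theorem 5 cannot be improved. The method may be randomized, may query any points, and may know all numerical parameters of the problem.

**Theorem 7.** *There is an absolute constant $C$ with the following property. Let*
$$C\le\bar D\le\bar\Delta\le e^{\bar D/C},$$
*and consider a randomized method that makes fewer than $\sqrt{\bar\Delta\bar D}/C$ queries. Then there is a problem satisfying (A1)–(A3), with $D\le\bar D$ and $\Delta\le\bar\Delta$, on which the method fails. More precisely, with probability at least $3/4$ its output $x$ either lies outside $S(x_0)$, or satisfies*
$$\Delta(x)\ge2\qquad\text{and}\qquad W(x)\ge e^{-C\bar D}.$$
*The dimension and the number of objectives of this problem depend only on $\bar D$ and $\bar\Delta$.*

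The proof uses two families of problems. The first has few objectives with large gaps, and the second has many objectives with small gaps. We begin with what they have in common.

Fix integers $T,P\ge1$, and put
$$N=TP,\quad\sigma_k=(1+1/T)^k,\quad\Lambda=26T\sigma_N,\quad R=80\Lambda\sqrt N,\quad M=\lceil4NR^2\rceil .$$
For $0\le k\le N$,
$$1\le\sigma_k\le e^P,\qquad\sum_{l\le k}\sigma_l\le2T\sigma_k.\tag{12}$$
In particular, the logarithms of $N$, $\Lambda$, $R$ and $M$ are at most $C(P+\ln T)$.

Each problem is determined by hidden indices $i_1,\dots,i_N\in\{1,\dots,M\}$, and starts at $x_0=0$. One coordinate of $x$ is called $\tau$, and one objective is
$$F_0(x)=16\big[(\tau/\Lambda-1)^2-\ln(1-|x|^2/R^2)\big].$$
It is self-concordant with positive definite Hessian, so (A2) holds. The other objectives are built from links and linear functions, and vanish at $0$. The domain $U$ is the intersection of the ball $|x|<R$ with the domains of the links. At the boundary of $U$ some objective tends to $+\infty$, so (A3) holds too.

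Since $F_0\ge0$ and $F_0(0)=16$, the objective $F_0$ contributes at most $16$ to the gaps. On $S(0)$ we have $0\le\tau\le2\Lambda$ and $|x|\le0.8R$. We will use the following fact. If $x\in S(0)$ has $\tau\le\Lambda/2$, and if $h$ has $\tau$-component $\Lambda/2$ and $|h|\le\Lambda\sqrt N$, then
$$F_0(x+h)\le F_0(x)-2.\tag{13}$$
Indeed, the quadratic term in the bracket drops by $3/4-\tau/\Lambda\ge1/4$. The logarithmic term has gradient of norm less than $10/R$ for $|x|\le0.9R$, and $|h|\le R/80$. So it rises by at most $1/8$.

In each family we will specify pairwise disjoint groups of coordinates $x^{k,i}$, for $1\le k\le N$ and $1\le i\le M$, that do not depend on the hidden indices. We will verify three properties, the last with some $\varepsilon_0>0$.

- **(H1)** For each $r\le N$ there is a map $F^{[r]}$, with domain in the ball $|x|<R$, that depends only on $i_1,\dots,i_r$. If $|x^{k,i_k}|<\sigma_k$ for all $k\ge r$, then $F$ and $F^{[r]}$ coincide near $x$, domains included.
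- **(H2)** If $x\in S(0)$ and $\tau>\Lambda/2$, then $|x^{N,i_N}|\ge\sigma_N$.
- **(H3)** If $x\in S(0)$ and $\tau\le\Lambda/2$, then $\Delta(x)\ge2$ and $W(x)\ge\varepsilon_0$.

**Lemma 8.** *Assume (H1)–(H3). For every randomized method making fewer than $N$ queries, there are hidden indices for which the following holds. With probability at least $3/4$, the output $x$ lies outside $S(0)$, or satisfies $\Delta(x)\ge2$ and $W(x)\ge\varepsilon_0$.*

*Proof.* Choose the indices independently and uniformly, and fix the random seed of the method. We may assume that it makes exactly $N-1$ queries, and we count its output as the $N$-th point.

Let $\xi_1,\dots,\xi_N$ be the points produced when the $r$-th query is answered by $F^{[r]}$. If the method is undefined on these answers, put $\xi_r=0$. Then $\xi_r$ depends only on $i_1,\dots,i_{r-1}$.

Call $r$ *bad* if $|\xi_r|<R$ and $|\xi_r^{k,i_k}|\ge\sigma_k$ for some $k\ge r$. A point of norm less than $R$ has at most $R^2$ groups of norm at least $1$. Given $i_1,\dots,i_{r-1}$, each $i_k$ with $k\ge r$ is uniform. Hence $r$ is bad with probability at most $R^2/M$. With probability at least $1-NR^2/M\ge3/4$, no $r$ is bad.

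In that event, (H1) and induction show that the simulated answers are the true ones. For points outside the ball, both answers are "$x\notin U$". So the output is $\xi_N$. If it lies in $S(0)$, then $|\xi_N^{N,i_N}|<\sigma_N$, and (H2) and (H3) give the conclusion. Averaging over the seed and choosing the worst indices finishes the proof. $\square$

In the first family, the hidden coordinates form a chain that must follow $\tau$. Each objective contains a block of consecutive links. Only the first link of a block has a logarithmic tail, so the growth of the scales $\sigma_k$ is paid for once per objective and not once per link.

**Proposition 9.** *Let $P=BT$ with an integer $B\ge1$. There is a family with $T^2+1$ objectives that satisfies (A1)–(A3) and (H1)–(H3), with $\varepsilon_0=2$ and*
$$D\le CP,\qquad\Delta\le CPT^2 .$$

*Proof.* The variables are $\tau$ and $z_1,\dots,z_N\in\mathbb R^M$. Put $z_0=u_0=\tau$ and $u_k=(z_k)_{i_k}$. Split $\{1,\dots,N\}$ into $T^2$ blocks of $B$ consecutive integers. Let $L_k=\infty$ if $k$ is the first element of its block, and $L_k=T$ otherwise. Define
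$$\gamma_k(x)=\Gamma_{L_k}\Big(\frac{(z_{k-1},z_k)}{\sigma_k}\Big)-c_{L_k}\frac\tau{\sigma_k},\qquad F_j=900\sum_{k\in\text{block }j}\gamma_k .$$
The distinguished coordinates of the $k$-th link are $u_{k-1}/\sigma_k$ and $u_k/\sigma_k$, so that
$$p_k=\frac{u_{k-1}+u_k}{2\sigma_k},\qquad d_k=\frac{u_{k-1}-u_k}{2\sigma_k}.$$
On $U$ we have $|d_k|<3$. By (12),
$$|u_k-\tau|<12T\sigma_k,\qquad|p_k-\tau/\sigma_k|<12T.\tag{14}$$

*Self-concordance.* Let $G$ be the sum of the $\gamma_k$ over a block with first element $f$. Fix a direction $h$ and put $H=\|h\|^2_{G,x}$. Denote by $\dot p_k$ and $\dot d_k$ the values of the linear forms $p_k$ and $d_k$ at $h$. Then, summing over the block,
$$H\ge\sum_k\big(\psi_{L_k}''(p_k)\dot p_k^2+\chi''(d_k)\dot d_k^2\big).$$
In particular $|\dot d_k|\le\sqrt H$. We claim that, for every $k$ in the block,
$$|\dot p_k|\le19\,a(p_k)\sqrt H.\tag{15}$$
For $k=f$ we even have $|\dot p_f|\le a(p_f)\sqrt H$. If $k>f$ and $a(p_k)\le T$, then $\psi_T''(p_k)\ge1/(2a(p_k)^2)$, and (15) follows.

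Now suppose that $k>f$ and $a(p_k)>T$. The identity
$$\sigma_lp_l-\sigma_{l-1}p_{l-1}=-(\sigma_ld_l+\sigma_{l-1}d_{l-1})$$
and (12) give
$$\sigma_f|p_f|\le\sigma_k(|p_k|+12T),\qquad\sigma_k|\dot p_k|\le\sigma_f|\dot p_f|+4T\sigma_k\sqrt H .$$
Since $|\dot p_f|\le(1+|p_f|)\sqrt H$, we obtain $|\dot p_k|\le(1+|p_k|+16T)\sqrt H$. By (9), this proves (15).

Lemma 4 and (15) now give
$$|\nabla^3G(x)[h,h,h]|\le3\sum_k\psi_{L_k}''(p_k)\,\dot p_k^2\,\frac{|\dot p_k|}{a(p_k)}+2H^{3/2}\le59H^{3/2}.$$
Therefore $900\,G$ is self-concordant.

*Gaps.* By (14) and Lemma 4,
$$-\gamma_k\le108T+c_{L_k}p_k-\psi_{L_k}(p_k).$$
If $L_k=T$, this is at most $122T$. If $L_k=\infty$, then on $S(0)$ it is at most $108T+9\ln(1+2\Lambda+12T)\le CP$. Each block thus decreases by at most $C(BT+P)\le CP$. The bounds on $D$ and $\Delta$ follow.

*Properties (H1)–(H3).* Let $x^{k,i}=(z_k)_i$. Define $F^{[r]}$ by replacing $\Gamma_{L_k}$ with $\frac14|\cdot|^2$ for all $k>r$. Then (H1) follows from (10) and $\sigma_{k-1}\le\sigma_k$. Property (H2) follows from (14), because $\Lambda/2=13T\sigma_N$.

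For (H3), let $h$ add $\Lambda/2$ to $\tau$ and to every $u_k$. Then $|h|\le\Lambda\sqrt N$, so (13) applies. In each link only $p_k$ changes, and $\gamma_k$ decreases by
$$\int_{p_k}^{p_k+\Lambda/(2\sigma_k)}\big(c_{L_k}-\psi_{L_k}'\big)\ge0 .$$
For the first link of a block, Lemma 4 and (14) bound this integral below by
$$\frac{\Lambda/(2\sigma_k)}{1+12T+\Lambda/\sigma_k}\ge\frac14 .$$
So every objective decreases by at least $2$. $\square$

In that family, every link costs its objective a gap of order $T$. The second family spreads this cost over many decoy objectives. It describes a flow of size $\tau$ through a layered network. Almost all of the flow must follow a hidden path, and the objective of a node discloses the next node only when the variables of that node are large.

**Proposition 10.** *Let $P\le T$. There is a family with at most $4NM^2$ objectives that satisfies (A1)–(A3) and (H1)–(H3), with $\varepsilon_0\ge e^{-C(P+\ln T)}$ and*
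$$D\le C(P+\ln T),\qquad\Delta\le CPT^2 .$$

*Proof.* Level $0$ of the network has the single node $(0,1)$, and we put $i_0=1$. Each level $k=1,\dots,N$ has the nodes $(k,1),\dots,(k,M)$. Every node has a variable $w_{k,i}\in\mathbb R$, with $w_{0,1}=\tau$. Every node with $k<N$ also has a variable $z_{k,i}\in\mathbb R^M$ and a *pointer*
$$\pi(k,i)=\begin{cases}i_{k+1},&i=i_k,\\1,&i\ne i_k.\end{cases}$$
For each node with $k<N$, take the objective
$$G_{k,i}(x)=\Gamma_\infty\Big(\frac{(w_{k,i},z_{k,i})}{\sigma_{k+1}}\Big)-c_\infty\frac{w_{k,i}}{\sigma_{k+1}} .$$
Its distinguished coordinates are those of $w_{k,i}$ and $(z_{k,i})_{\pi(k,i)}$. With $\zeta=1/(2NM^3R)$, add the linear objectives
$$\zeta\big[(z_{k,i})_l-w_{k+1,l}\big]\qquad(\text{all nodes }(k,i)\text{ with }k<N,\ 1\le l\le M),\tag{16}$$
$$\zeta\Big[\sum_iw_{k,i}-(1+1/\Lambda)\tau\Big]\qquad(1\le k\le N).\tag{17}$$
All these functions are self-concordant by Lemma 4. There are at most $2NM^2$ linear objectives, each bounded by $\zeta MR$ in modulus on $U$. Together they contribute at most $1$ to the gaps.

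*Gaps.* Let $x\in S(0)$. Since $\Gamma_\infty\ge0$ and $G_{k,i}\le0$, we have $w_{k,i}\ge0$ for $k<N$. By (16) and the domain of the link,
$$w_{k+1,i_{k+1}}\ge(z_{k,i_k})_{i_{k+1}}>w_{k,i_k}-6\sigma_{k+1}.$$
Using (12), we obtain
$$w_{k,i_k}\ge\tau-12T\sigma_k\qquad(0\le k\le N).\tag{18}$$
Then (17) and $\tau\le2\Lambda$ give, for $k<N$,
$$w_{k,i}\le(1+1/\Lambda)\tau\le2\Lambda+2,\qquad\sum_{i\ne i_k}w_{k,i}\le2+12T\sigma_k\le14T\sigma_k.\tag{19}$$

We use two bounds for a node objective. First, $w_{k,i}/\sigma_{k+1}=p+d$ with $|d|<3$, so Lemma 4 and (19) give
$$-G_{k,i}\le27+9\ln(2\Lambda+6)\le C(P+\ln T).$$
This proves the bound on $D$. Second, $-G_{k,i}\le9w_{k,i}/\sigma_{k+1}$. By (19), the nodes $i\ne i_k$ of one level together decrease by at most $126T$. Hence
$$\Delta\le17+N\big(126T+C(P+\ln T)\big)\le CPT^2 .$$

*Properties (H1) and (H2).* Let $x^{k,i}=(w_{k,i},z_{k,i})$ for $1\le k<N$, and $x^{N,i}=w_{N,i}$. Define $F^{[r]}$ by setting all pointers on the levels $k\ge r$ equal to $1$. This map depends only on $i_1,\dots,i_r$. It can differ from $F$ only in the objectives $G_{k,i_k}$ with $k\ge r$. If $|x^{k,i_k}|<\sigma_k$, then by (10) the value of the pointer has no effect near $x$. This is (H1). Property (H2) follows from (18).

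*Property (H3).* Let $x\in S(0)$ have $\tau\le\Lambda/2$. Put $\mu=1/(4NM)$ and
$$e_{k,i}=\begin{cases}k\mu+\Lambda/2,&i=i_k,\\ k\mu,&i\ne i_k.\end{cases}$$
Let $h$ add $e_{k,i}$ to $w_{k,i}$ and, if $k<N$, also to $(z_{k,i})_{\pi(k,i)}$. Then
$$|h|\le\frac\Lambda2\sqrt{2N+1}+\frac{\sqrt{2NM}}{4M}\le\Lambda\sqrt N,$$
so (13) applies. The other objectives change as follows.

- Each bracket in (16) decreases by at least $\mu$, because $\pi(k,i_k)=i_{k+1}$.
- Each bracket in (17) changes by $Mk\mu-1/2\le-1/4$.
- In each link only $p$ changes. It increases by $e_{k,i}/\sigma_{k+1}\ge\mu/\sigma_N$, and by (19) its final value is at most $\Lambda+4$. By Lemma 4, $G_{k,i}$ decreases by at least $\mu/(\sigma_N(\Lambda+5))\ge\zeta\mu$.

Thus (H3) holds with $\varepsilon_0=\zeta\mu\ge e^{-C(P+\ln T)}$. $\square$

*Proof of Theorem 7.* Let $C_1\ge1$ be a constant that is valid in Propositions 9 and 10, and take $C\ge16C_1$. Put
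$$T=\Big\lfloor\sqrt{\bar\Delta/\bar D}\Big\rfloor,\qquad P_0=\big\lfloor\bar D/(2C_1)\big\rfloor .$$
Both are at least $1$.

If $P_0\ge T$, use Proposition 9 with $P=T\lfloor P_0/T\rfloor\ge P_0/2$. Then $D\le C_1P\le\bar D$.

If $P_0<T$, use Proposition 10 with $P=P_0$. Since $\ln T\le\frac12\ln\bar\Delta\le\bar D/(2C_1)$, we get $C_1(P+\ln T)\le\bar D$. Hence $D\le\bar D$ and $\varepsilon_0\ge e^{-\bar D}$.

In both cases,
$$\Delta\le C_1PT^2\le\bar\Delta,\qquad N=TP\ge\frac{\sqrt{\bar\Delta\bar D}}{16C_1}.$$
Lemma 8 completes the proof. $\square$

We now combine the two sides. The *complexity* of a class of problems satisfying (A1)–(A3) is the least number of queries with which a randomized method finds an $\varepsilon$-solution, with probability at least $1/2$, on every problem of the class. The dimension is unrestricted.

**Corollary 11.** *Let $C\le\bar D\le\bar\Delta\le e^{\bar D/C}$ and $0<\varepsilon\le1/2$. The complexity of the class $D\le\bar D$, $\Delta\le\bar\Delta$ lies between*
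$$\frac1C\sqrt{\bar\Delta\bar D}\qquad\text{and}\qquad C\sqrt{\bar\Delta\bar D}+\log_2\log_2(1/\varepsilon).$$
*It is therefore $\Theta(\sqrt{\bar\Delta\bar D})$ whenever $\log_2\log_2(1/\varepsilon)\le\sqrt{\bar\Delta\bar D}$, and this order is attained by the algorithm of Section 3.*

This is immediate from Theorems 5 and 7. The same order is obtained if one only asks for $x\in S(x_0)$ with $W(x)\le\frac12e^{-C\bar D}$. Indeed, Theorem 7 covers this goal, and Theorem 5 reaches it with $O(\log\bar D)$ additional steps. So the difficulty does not come from the difference between efficient and weakly efficient points.

**Corollary 12.** *Fix $0<\varepsilon\le1/2$.*

1. *If $m\ge2$ and $\bar D\ge C\sqrt m$, the class of problems with $m$ objectives and $D\le\bar D$ has complexity at least $\sqrt m\,\bar D/C$ and at most $C\sqrt m\,\bar D+\log_2\log_2(1/\varepsilon)$.*
2. *If $m\ge C$, the class of problems with $m$ objectives and $D\le C\ln m$ has complexity at least $m^{1/9}/C$.*
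3. *If $\bar D\ge C$, there is an $m\le e^{C\bar D}$ for which the class with $m$ objectives and $D\le\bar D$ has complexity at least $e^{\bar D/C}$.*

*Proof.* Repeating an objective changes neither $D$ nor the argument of Lemma 8, so we may raise the number of objectives freely.

The upper bound in item 1 follows from Theorem 5 and $\Delta\le mD$. For the lower bound, use Proposition 9 with $T=\lfloor\sqrt{m-1}\rfloor$ and $B=\lfloor\bar D/(C_1T)\rfloor$. Then $N=BT^2\ge\sqrt m\,\bar D/C$.

For items 2 and 3, use Proposition 10 with $P=1$. Then $N=T$, $R^2\le CT^3$ and $M\le CT^4$. So there are at most $CT^9$ objectives, and $D\le C_1(1+\ln T)$. Choose $T$ as large as the given $m$, respectively the given $\bar D$, permits. $\square$

Item 2 rules out any bound that is polynomial in $D$ and $\log m$. Item 3 shows that the exponential factor in Proposition 6 cannot be avoided, apart from the constant in the exponent.

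## 7 Conclusions

For self-concordant objectives satisfying (A2) and (A3), the local behavior of the scalar Newton method carries over to the multicriteria case. Once the total gap is below an absolute constant, accuracy $\varepsilon$ costs $O(\log\log(1/\varepsilon))$ steps, independently of $m$, of the dimension and of the conditioning. The global behavior is different. For $C\le D\le\Delta\le e^{D/C}$, the worst-case cost of the first phase has order exactly $\sqrt{\Delta D}$, and this can be exponential in the gap of each single objective.

Our bounds count queries and assume that the direction search programs are solved exactly. The lower bounds require high dimension and an oracle that gives no derivatives outside the domain. We have not proved a lower bound for the double logarithmic term; for deterministic methods on strongly convex scalar problems with Lipschitz Hessians, such a bound is given in [2]. Finally, the exact dependence on $m$ alone remains open for $D<C\sqrt m$. When $D$ is a large enough multiple of $\log m$, our results place the exponent of $m$ between $1/9$ and $1/2$.

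## References

[1] M. Anitescu. A superlinearly convergent sequential quadratically constrained quadratic programming algorithm for degenerate nonlinear programming. *SIAM Journal on Optimization*, 12:949–978, 2002.

[2] Y. Arjevani, O. Shamir, and R. Shiff. Oracle complexity of second-order methods for smooth convex optimization. *Mathematical Programming*, 178:327–360, 2019.

[3] H. P. Benson. Existence of efficient solutions for vector maximization problems. *Journal of Optimization Theory and Applications*, 26:569–580, 1978.

[4] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184:71–120, 2020.

[5] P. Dvurechensky and Yu. Nesterov. Improved global performance guarantees of second-order methods in convex minimization. arXiv:2408.11022, 2024.

[6] J. Fliege, L. M. Graña Drummond, and B. F. Svaiter. Newton's method for multiobjective optimization. *SIAM Journal on Optimization*, 20:602–626, 2009.

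[7] J. Fliege, A. I. F. Vaz, and L. N. Vicente. Complexity of gradient descent for multiobjective optimization. *Optimization Methods and Software*, 34:949–959, 2019.

[8] M. L. N. Gonçalves, F. S. Lima, and L. F. Prudente. Globally convergent Newton-type methods for multiobjective optimization. *Computational Optimization and Applications*, 83:403–434, 2022.

[9] L. M. Graña Drummond, F. M. P. Raupp, and B. F. Svaiter. A quadratically convergent Newton method for vector optimization. *Optimization*, 63:661–677, 2014.

[10] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[11] Yu. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[12] Yu. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[13] H. Tanabe, E. H. Fukuda, and N. Yamashita. New merit functions for multiobjective optimization and their properties. *Optimization*, 73:3821–3858, 2024.

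[14] J. Wang, Y. Hu, C. K. W. Yu, C. Li, and X. Yang. Extended Newton methods for multiobjective optimization: majorizing function technique and convergence analysis. *SIAM Journal on Optimization*, 29:2388–2421, 2019.

[15] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In *Advances in Neural Information Processing Systems 29*, 2016.

[16] Y. Wu, Y. Wang, and Y. Hu. Global $o(1/k^2)$ merit complexity of regularized Newton methods for convex multiobjective optimization. arXiv:2606.30250, 2026.
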